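# Unpenalized L² reweighting: the optimal bandwidth and the exponent 4/5

Claude

*Autonomous unpublished manuscript*

**Abstract.** To estimate $\mathbb E[\phi(X,Y)]$ when $X$ is a real standard Gaussian variable, Rousset, Xu and Zitt give $N$ samples the nonnegative weights that minimize a $\chi^2$ distance smoothed with bandwidth $h$. They conjecture that, without any penalty, the squared weights have an expected sum of order $1/N$. We disprove this for every $h\in(0,1)$, and determine the behaviour of the unpenalized method uniformly in $h$, up to factors $N^{o(1)}$. The effective sample size is $\min(N,h^{-2/3})$. Over integrands with 1-Lipschitz conditional mean and conditional variance at most 1, the worst mean square error is $h^{2/3}+\min(1,1/(N^2h))$. Its minimum is $N^{-4/5}$, reached at $h=N^{-6/5}$. On this class, no deterministic bandwidth matches plain Monte Carlo.

*Mathematics Subject Classification.* 65C05, 65D32.
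*Key words and phrases.* Variance reduction, kernel quadrature, effective sample size, Carleman estimates.

## 1. Introduction

**1.1. The framework.** Let $(X_n,Y_n)_{n\le N}$ be independent copies of $(X,Y)$, where $X$ has the standard Gaussian law $\gamma$ on $\mathbb R$, with density $G$. For $h\in(0,1)$, set $\rho=1-h$ and consider the symmetric Mehler kernel
$$Q(x,y)=\frac1{\sqrt{1-\rho^2}}\exp\Big(\frac{y^2}2-\frac{(y-\rho x)^2}{2(1-\rho^2)}\Big).$$
The $L^2$ method of [RXZ] uses the norm $\|\nu\|_h^2=\iint Q\,d\nu\,d\nu$. Its weights solve
$$\text{minimize: }\Big\|\sum_nw_n\delta_{X_n}-\gamma\Big\|_h^2+\delta\sum_nw_n^2,\qquad\text{subject to: }w_n\ge0,\ \sum_nw_n=1.$$
We take $\delta=0$, the case on which [RXZ] concentrates. The solution is almost surely unique [RXZ, Proposition 3.6]. We write $\eta=\sum_nw_n\delta_{X_n}$. The estimator is $\sum_nw_n\phi(X_n,Y_n)$.

Three statements of [RXZ] motivate this work.

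- Conjecture 1.11 asserts that $N\,\mathbb E\sum_nw_n^2$ stays bounded for fixed $h$. The variance reduction in Corollary 1.13 is conditional on it.
- Remark 1.14 raises the question of the best $h$.
- Corollary 1.10 proves that $\eta\to\gamma$ when $Nh\to\infty$ and $h$ stays away from 1.

**1.2. The worst mean square error.** Let $M_\phi(X)$ and $V_\phi(X)$ be the mean and variance of $\phi(X,Y)$ given $X$. Let $\mathcal R_N(h)$ be the supremum of the mean square error over all $(Y,\phi)$ such that $M_\phi$ is 1-Lipschitz and $V_\phi\le1$. Conditioning on the $X_n$ gives
$$\mathcal R_N(h)=\mathbb E\sum_nw_n^2+\sup_{\|M\|_{\rm Lip}\le1}\mathbb E\big[(\eta(M)-\gamma(M))^2\big].\tag{1}$$
For equality, take $\phi=M(X)+Y$ with $Y$ an independent standard Gaussian variable. On the same class, uniform weights have error at most $2/N$.

**1.3. Theoretical results.** The main result describes the weights at every bandwidth.

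**Theorem 1.1** (The effective sample size). *Let $n_N(h)=\min(N,h^{-2/3})$.*

1. *For every $\varepsilon>0$,*
$$\sup_{0<h<1}\mathbb P\big[\#\{n:w_n>0\}>N^\varepsilon n_N(h)\big]\xrightarrow[N\to\infty]{}0.$$
2. *There is a numerical constant $C$ such that, for $N$ large and every $h\in(0,1)$, with probability at least $1-N^{-3}$,*
$$\max_nw_n\le C(\log N)^8/n_N(h).$$

*Consequently $\mathbb E\sum_nw_n^2=N^{o(1)}/n_N(h)$, uniformly in $h$.*

The last assertion follows from
$$1/\#\{n:w_n>0\}\le\sum_nw_n^2\le\max_nw_n.\tag{2}$$

Small bandwidths therefore lower the first term of (1). They also create a bias, and we can identify the balance between the two effects.

**Theorem 1.2** (The best possible rate). *Let $r_N(h)=h^{2/3}+\min(1,1/(N^2h))$. For every $\varepsilon>0$, for $N$ large and every $h\in(0,1)$,*
$$N^{-\varepsilon}r_N(h)\le\mathcal R_N(h)\le C(\log N)^9\,r_N(h).$$
*In particular,*
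$$\inf_{0<h<1}\mathcal R_N(h)=N^{-4/5+o(1)},$$
*and a sequence $h_N$ achieves this rate if and only if $h_N=N^{-6/5+o(1)}$.*

**Corollary 1.3** (The conjecture fails). *There is a numerical $c>0$ such that $\mathbb E\sum_nw_n^2\ge ch/\log N$ for all $h\in(0,1)$ and $N\ge2$. Moreover, $N\,\mathbb E\sum_nw_n^2$ can stay bounded along a sequence $h_N$ only if $h_N\le N^{-3/2+o(1)}$.*

The optimal bandwidth lies outside the range $Nh\to\infty$. The exact range of consistency is larger.

**Proposition 1.4** (Consistency). *Let $h_N$ be bounded away from 1. Then $\eta\to\gamma$ weakly, in probability, if and only if $N^2h_N\to\infty$.*

**1.4. Conclusion.** For noisy integrands, tuning the bandwidth cannot replace the penalty. For instance, take $\phi=Y$ with $Y$ independent of $X$ and of variance 1. The error is then at least $N^{-2/3-o(1)}$ throughout the range $Nh\to\infty$.

These statements concern the exact minimizer for $\delta=0$, in dimension one, with deterministic $h$. For $\delta>0$, comparison with uniform weights gives $N\,\mathbb E\sum_nw_n^2\le1+(1-h)/(h\delta)$. When $V_\phi=0$, as in the experiments of [RXZ, Section 5], the sum $\sum_nw_n^2$ does not enter the error. We do not identify the factors $N^{o(1)}$.

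**1.5. Outline of the paper.** Section 2 discusses earlier work. Section 3 studies the residual of the optimization problem. Section 4 proves the upper bounds on the weights and on the bias. Section 5 counts the nonzero weights, and Section 6 proves Theorem 1.2.

The letters $c,C$ denote positive constants that may change from line to line. They are numerical, or depend only on $\varepsilon$ when an $\varepsilon$ has been fixed. All asymptotic statements are uniform in $h$ over the range under consideration.

## 2. Comparison with earlier work

**2.1. Comparison to kernel quadrature.** Reweighting a sample over the simplex to minimize a kernel discrepancy is studied in [LL17, LDM24, Hay26]. Like Theorem 1.9 of [RXZ], these works bound the optimal discrepancy from above. Such bounds do not control $\sum_nw_n^2$ for the exact minimizer.

**2.2. Comparison to bounds on the support of optimal measures.** Dytso, Yagli, Poor and Shamai [DYPS20], and Polyanskiy and Wu [PW20], bound the support of an optimal measure by counting zeros of an entire function. Lemma 3.1 applies their idea and gives $O(h^{-1}\log N)$ nonzero weights. This settles the conjecture for fixed $h$. It is too weak to separate $\inf_h\mathcal R_N(h)$ from $1/N$.

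In units of the kernel width, our sample covers a length of about $A=h^{-1/2}$, and $h^{-2/3}=A^{4/3}$. For the optimal input of the Gaussian channel with amplitude constraint $A$, a support of size $A^{4/3}$ was observed numerically in [MTAM18] and derived heuristically by Abbott and Machta [AM19]. Firdaus, Barletta and Dytso [FBD26] recently proved the lower bound of that order, and quote $O(A^2)$ as the best upper bound. Section 4 is the analogue of their result for our problem. It shares with their proof a weighted energy estimate and a Fejér test function with a Gaussian window.

Our main step goes in the opposite direction, from $A^2$ down to $A^{4/3}$. It must also handle a random constraint: the optimality conditions hold only at the sample points, and the residual can have the wrong sign in the gaps.

The proof draws on several classical ideas. Lemma 3.2 is a weighted form of Bargmann's isometry [Bar61]. Lemma 3.5 is a local, quantitative relative of Babenko's theorem on the positivity set of a trigonometric polynomial of mean zero [Bab84]. The test function in Lemma 5.1 is the extremal function of Logan's problem [Log83]. Weights whose logarithmic slopes lie in prescribed bands, as in Lemma 5.3, are familiar from Carleman estimates.

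## 3. The residual

**3.1. Optimality conditions.** Write $Q\zeta(x)=\int Q(x,y)\zeta(dy)$. Since $Q\gamma=1$, the measure $\eta$ minimizes $\iint Q\,d\eta\,d\eta$ among probability measures on the sample. Let $\mathcal E=1+\|\eta-\gamma\|_h^2$ be the minimum, and set
$$\xi=\eta/\mathcal E,\qquad U=Q\xi-1.$$
The first order conditions read
$$U(X_n)\ge0\ \text{ for all }n,\qquad U(X_n)=0\ \text{ if }w_n>0.\tag{3}$$
Put $\sigma^2=(1-\rho^2)/\rho$. Then $\sigma^2\ge2h$, and $\sigma^2\le3h$ if $h\le1/2$. As $Q(x,x)=(1-\rho^2)^{-1/2}e^{\rho x^2/(1+\rho)}$, condition (3) implies
$$\xi(\{X_n\})\le1/Q(X_n,X_n)\le\sigma e^{-\rho X_n^2/2}.\tag{4}$$

**Lemma 3.1** (A first count). *Almost surely, $\#\{n:w_n>0\}\le CR_0^2/h$, where $R_0=1+\max_n|X_n|$.*

*Proof.* Let $s^2=1-\rho^2\in[h,1]$. The entire function $F(z)=U(z/\rho)$ vanishes at $\rho X_n$ whenever $w_n>0$. These points are within $4R_0$ of $3R_0$. Since $\xi(\mathbb R)\le1$,
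$$F(3R_0)\le s^{-1}e^{R_0^2/2-2R_0^2/s^2}-1\le s^{-1}e^{-3/(2s^2)}-1\le-\tfrac12.$$
On the circle $|z-3R_0|=8R_0$ we have $|F|\le1+s^{-1}e^{R_0^2/2+32R_0^2/s^2}\le e^{CR_0^2/h}$. Jensen's formula gives the bound. □

Since $\mathbb ER_0^2\le C\log N$, the first part of Corollary 1.3 follows from (2) and Jensen's inequality. The second part is a consequence of Theorem 1.1.

*Proof of Proposition 1.4.* Let $\zeta_a=N^{-1}\sum_n\mathbf 1_{|X_n|\le a}\delta_{X_n}$. By optimality, and by separating the diagonal terms,
$$\mathcal E\,\zeta_a(\mathbb R)^2\le\|\zeta_a\|_h^2,\qquad\mathbb E\|\zeta_a\|_h^2\le1+\frac a{N\sqrt h}.\tag{5}$$
Thus $1/\mathcal E\ge2\zeta_a(\mathbb R)-\|\zeta_a\|_h^2$, and $\mathbb E[1/\mathcal E]\ge2\gamma([-a,a])-1-a/(N\sqrt h)$.

Suppose $N^2h_N\to\infty$. Since $a$ is arbitrary and $\mathcal E\ge1$, we get $\|\eta-\gamma\|_{h_N}\to0$ in probability. The norms decrease with $h$, and convergence in a fixed one implies weak convergence [RXZ, Theorem 3.4]. This proves consistency.

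If instead $N^2h_N$ is bounded along a subsequence, (5) with $a=1$ shows that $N\sigma\mathcal E$ is tight along it. By (4),
$$\eta([a,\infty))\le N\sigma\mathcal E\,e^{-a^2/4}\cdot\tfrac1N\#\{n:X_n\ge a\}.$$
For a large fixed $a$, the right side is eventually below $\gamma([a,\infty))/2$ with probability at least $1/2$. □

**3.2. Reduction to the Gaussian kernel.** We now measure lengths in units of $\sigma$. The rescaled sample $S=\{X_n/\sigma\}$ has intensity $\lambda(x)=N\sigma G(\sigma x)$. Completing the square gives
$$Q(\sigma x,\sigma y)=\frac{\sqrt{2\pi}}{\sigma\sqrt\rho}\,G(x-y)\,e^{h(x^2+y^2)/2}.\tag{6}$$
Define
$$\mu=\frac{\sqrt{2\pi}}\sigma\sum_{a\in S}e^{ha^2/2}\xi(\{\sigma a\})\delta_a,\qquad m(x)=e^{-hx^2/(2\rho)},\qquad\nu=\mu-m\,dx,\qquad u=G*\nu.$$
Since $G*m(x)=\sqrt\rho\,e^{-hx^2/2}$, we have $u(x)=\sqrt\rho\,e^{-hx^2/2}U(\sigma x)$. Hence
$$u\ge0\text{ on }S,\qquad u=0\text{ on }\operatorname{supp}\mu.\tag{7}$$
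On $\operatorname{supp}\mu$ we have $G*\mu=G*m\le1$, so each unit interval has $\mu$-mass at most $1/G(1)$. Therefore $G*|\nu|\le C_0$ for a numerical $C_0\ge1$. The *residual* $u$ is entire, and
$$u(a+iy)e^{-y^2/2}=\int e^{iy(x-a)}G(x-a)\,\nu(dx),\qquad|u(a+iy)|\le C_0e^{y^2/2}.\tag{8}$$

**3.3. Three analytic lemmas.** Let $k\ge1$. Call a function $f$ *$k$-admissible*, with majorant $\bar f$, if it is holomorphic near the strip $|y|\le k$, real on $\mathbb R$, and satisfies $|f(x+iy)|\le\bar f(x)$ in the strip. The majorant is required to be bounded, integrable, and to vanish at infinity.

**Lemma 3.2** (Weighted energy). *If $\chi$ is $k$-admissible, then, with $z=x+iy$,*
$$\sqrt{\frac\pi2}\int_{\mathbb R}\chi um+\iint_{|y|\le k}\operatorname{Re}\chi(z)\,|u(z)|^2e^{-2y^2}dx\,dy\le Ce^{-k^2}\int\bar\chi.$$

*Proof.* Let $F=\chi u$ and $I(a,y)=\int F(x)G(x-a)e^{2iy(x-a)}dx$. For $|y|\le k$, moving the contour to height $y$ gives
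$$I(a,y)=e^{-2y^2}\int F(x+iy)G(x-iy-a)\,dx.$$
Consequently $\int I(a,y)\nu(da)=e^{-2y^2}\int\chi(z)|u(z)|^2dx$.

For $|y|>k$, move the contour to height $k\operatorname{sgn}y$. By (8),
$$\int|I(a,y)|\,|\nu|(da)\le C_0^2e^{k^2-2k|y|}\int\bar\chi.$$
The integral of this over $|y|>k$ is at most $Ce^{-k^2}\int\bar\chi$.

Fourier inversion gives $\int I(a,y)dy=\sqrt{\pi/2}\,F(a)$. Integrate against $\nu$, use $\int F\,d\mu=0$ from (7), and take real parts. □

**Lemma 3.3** (From the line to the strip). *Let $k\ge2$ and $\Lambda\ge4k\log k$. Let $\psi$ be continuous and convex on $[-\Lambda,\Lambda]$, with $|\psi|\le k^2$. Suppose that $\log|u(a+x)|\le-k^2/2-\psi(x)$ there. Then, for $|x|\le\Lambda/2$ and $|y|\le k$,*
$$\log|u(a+x+iy)|\le-\frac{k^2}2+k|y|-\psi(x)\Big(1-\frac{|y|}k\Big)+C.$$

*Proof.* On the rectangle $[-\Lambda,\Lambda]\times[0,k]$, the function
$$\log|u(a+x+iy)|+k^2/2-ky+\psi(x)(1-y/k)-\log C_0$$
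is subharmonic. By the hypothesis and (8), it is at most 0 on the horizontal sides and at most $2k^2$ on the vertical sides. It is therefore bounded by the harmonic function $4k^2\cosh(x/k)\cos(y/k)/\cosh(\Lambda/k)$, which is at most 8 for $|x|\le\Lambda/2$. Negative $y$ follow by conjugation. □

The third lemma turns positivity on $S$ into positivity of an integral. It tolerates gaps of nearly one full wavelength, which will be essential.

**Definition 3.4** (Deficient blocks). *Fix $\varepsilon\in(0,1/2]$ and positive integers $D,T$. For a frequency $\Omega\ge2$, let $\ell=2\pi/\Omega$. The* cells *are the intervals $[i\ell/D,(i+1)\ell/D)$, $i\in\mathbb Z$. An* $\Omega$-block *is a union of $2TD+1$ consecutive cells. It is* deficient *if more than $(1-\varepsilon)D$ of its cells contain no point of $S$.*

**Lemma 3.5** (Positivity). *One can choose $D,T$, depending only on $\varepsilon$, so that the following holds. If $f$ is $k$-admissible, $f\ge0$ on $S$, and the Borel set $Z$ contains every deficient $\Omega$-block, then*
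$$\int f\ge c\int|f|-C\int_Z|f|-Ce^{-k(\Omega-2)}\int\bar f.$$

We use the Logvinenko–Sereda theorem, in the following form (see [Kov01]). Given $\alpha,\Omega_0>0$, there is $c>0$ such that $\int_F|g|\ge c\int|g|$ whenever $g\in L^1$ has spectrum in $[-\Omega_0,\Omega_0]$ and $F$ meets each unit interval in measure at least $\alpha$. Our convention is $\hat g(\omega)=\int g(x)e^{-i\omega x}dx$.

*Proof.* Let $E$ be the union of the empty cells, with $Z$ removed.

*Step 1: band-limited functions.* We show that, for suitable $T$ and $c_1>0$ independent of $D$, every real $g\in L^1$ with spectrum in $[-\Omega,\Omega]$ satisfies
$$\int g\ge c_1\|g\|_1-\frac4\varepsilon\int_{E^c}g_-.\tag{9}$$
By scaling, take $\ell=1$. An interval $[y-T,y+T]$ lies in a block, which is either contained in $Z$ or not deficient. So $E_y=E\cap[y-T,y+T]$ has measure at most $1-\varepsilon$.

Let $F_y$ be the set of $x$ for which $x+(1-\varepsilon/2)\mathbb Z$ avoids $E_y$. This set is periodic and has measure at least $\varepsilon/2$ in each period. Let $\alpha_y\in[\varepsilon/2,1]$ be its density.

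Take a Fejér kernel $W\ge0$ of integral 1 with spectrum in $[-\pi\varepsilon,\pi\varepsilon]$, and put $W_y=W(\cdot-y)$. Since $2\pi+\pi\varepsilon<2\pi/(1-\varepsilon/2)$, the periodization of $gW_y$ with period $1-\varepsilon/2$ is constant. Writing $g=|g|-2g_-$ and applying the Logvinenko–Sereda theorem to $gW_y$, we obtain
$$\int gW_y=\frac1{\alpha_y}\int_{F_y}gW_y\ge2c_1\int|g|W_y-\frac4\varepsilon\int_{E^c}g_-W_y-\frac4\varepsilon\int_{|x-y|>T}|g|W_y,$$
where $c_1$ depends only on $\varepsilon$. Choose $T$ with $(4/\varepsilon)\int_{|x|>T}W\le c_1$. Integration in $y$ gives (9).

*Step 2: truncating the spectrum.* Fix a smooth function $\beta$ equal to 0 on $(-\infty,-1]$ and to 1 on $[0,\infty)$. Write $f=g+r$, where $\hat r(\omega)=\beta(|\omega|-\Omega)\hat f(\omega)$.

A contour shift gives $\hat f(\omega)=e^{-k\omega}\widehat{f(\cdot-ik)}(\omega)$. So the positive frequency part of $r$ is the image of $f(\cdot-ik)$ under the multiplier $\beta(\omega-\Omega)e^{-k\omega}$. The norm of a multiplier on $L^1$ is at most a constant times its Sobolev $H^1$ norm. For this multiplier, and for its product with $\ell\omega$, that norm is at most $Cke^{-k(\Omega-1)}$. Negative frequencies are symmetric. Hence
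$$\|r\|_1+\ell\|r'\|_1\le Ce^{-k(\Omega-2)}\int\bar f.$$

*Step 3: conclusion.* On a cell that meets $S$, the function $f_-$ is bounded by the integral of $|f'|$ over that cell. Bernstein's inequality $\|g'\|_1\le\Omega\|g\|_1$ then yields
$$\int_{E^c}g_-\le\|r\|_1+\int_Z|f|+\frac{2\pi}D\|g\|_1+\ell\|r'\|_1.$$
Insert this in (9), with $D\ge16\pi/(c_1\varepsilon)$, and replace $g$ by $f-r$. □

## 4. Upper bounds on the weights and the bias

**4.1. The residual is small where the sample is dense.**

**Lemma 4.1.** *There is a numerical $c_0\in(0,1]$ with the following property. Let $h\le1/2$ and $2\le k\le h^{-1/2}$. If every interval of length $c_0/k$ in $[a-2k^3,a+2k^3]$ meets $S$, then*
$$|u(a+i\omega)|e^{-\omega^2/2}\le Ce^{-k^2/4}\qquad\text{for }|\omega|\le k/2.\tag{10}$$

*Proof.* By (8), we may assume that $k$ is large. Let $\chi(z)=1/\cosh((z-a)/k)$. In the strip $|y|\le k$ we have $\chi(x)/2\le\operatorname{Re}\chi(z)\le|\chi(z)|\le2\chi(x)$ and $|m(z)|\le e$. So $f=\chi um$ has majorant $Ce^{k^2/2}\chi$.

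Apply Lemma 3.5 with $\varepsilon=1/2$, $\Omega=4k$ and $Z=\{|x-a|>k^3\}$. If $c_0=1/D$, a block that is not contained in $Z$ has no empty cell. We get $\int f\ge-Cke^{-k^2}$. Lemma 3.2 then gives
$$\iint_{|x-a|\le1,\ |y|\le k}|u|^2e^{-2y^2}dx\,dy\le Cke^{-k^2}.$$
The mean value inequality on the unit disc around $a+i\omega$ yields $|u(a+i\omega)|^2\le Cke^{-k^2+2(|\omega|+1)^2}$, which implies (10). □

Set
$$R=3\sqrt{\log N},\qquad K=\sigma^{-1/3}.$$
Let $\mathcal A$ be the event that $\max_n|X_n|\le R$ and that every interval of $\gamma$-measure at least $10\log N/N$ contains a sample point. A union bound over the $X_n$ and over consecutive intervals of measure $5\log N/N$ gives $\mathbb P[\mathcal A^c]\le N^{-3}$ for large $N$.

We shall use the following elementary facts, valid for $\sigma\le1$:
$$\{\lambda\ge1\}\subset\{\sigma|x|\le\sqrt{2\log N}\},\qquad(\log\lambda)'=-\sigma^2x,\qquad m\ge1/N\text{ on }\{\lambda\ge1\},\qquad\gamma\{G\le s\}\le Cs.\tag{11}$$

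**Lemma 4.2.** *Let $h\le(\log N)^{-12}$ and let $N$ be large. On $\mathcal A$, at every $a$ with $\lambda(a)\ge(\log N)^3$, the bound (10) holds with*
$$k=\frac{c_0\min(\lambda(a),K)}{20\log N}\ge c\log N.$$

*Proof.* We have $2\le k\le K\le h^{-1/2}$ and $k^3\sigma R=o(1)$. By (11), $\lambda\ge\lambda(a)/2$ on $[a-2k^3,a+2k^3]$. The integral of $\lambda$ over a subinterval of length $c_0/k$ is thus at least $10\log N$, and Lemma 4.1 applies. □

**4.2. The largest weight.**

*Proof of Theorem 1.1, second part.* The bound is trivial if $h>(\log N)^{-12}$. Assume the contrary, and work on $\mathcal A$.

We first bound $\mathcal E$. Let $\Delta=\max(\sigma,50\log N/N)$. We can select at least $1/(2\Delta)$ sample points in $[-1,1]$, at mutual distances at least $\Delta$. By (6), each row of their kernel matrix has sum at most $C/\sigma$. Equal weights on these points give
$$\mathcal E\le C\Big(1+\frac{\log N}{N\sigma}\Big).$$
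Since $hR^2\le1$, (4) gives $\xi(\{X_n\})\le C\sigma G(X_n)$. Hence
$$w_n\le C\xi(\{X_n\})+C\frac{\log N}N,\qquad w_n\le C\Big(\sigma+\frac{\log N}N\Big)G(X_n).\tag{12}$$

Let $a=X_n/\sigma$. If $\lambda(a)<(\log N)^3$, then $\xi(\{X_n\})\le C\lambda(a)/N\le C(\log N)^3/N$.

Otherwise take $k$ from Lemma 4.2. The function $g(x)=(\sin(kx/4)/(kx/4))^2$ is an average of exponentials $e^{i\omega x}$ with $|\omega|\le k/2$. By (8) and (10),
$$G(0)\mu(\{a\})\le\int g(x)G(x)m(a+x)\,dx+Ce^{-k^2/4}\le\frac{Cm(a)}k+Ce^{-k^2/4}.$$
Here we used $G(x)m(a+x)\le Cm(a)$, which holds because $h|a|/\rho\le\sigma R\le1$. In the original variables,
$$\xi(\{X_n\})\le\frac{C\lambda(a)}{Nk}+\frac1N\le C\log N\Big(\frac1N+\sigma^{4/3}\Big).$$
In both cases, (12) gives $w_n\le C(\log N)^3/n_N(h)$. □

**4.3. The error on Lipschitz functions.** Let $\mathcal W_1(\eta,\gamma)=\sup_{\|M\|_{\rm Lip}\le1}|\eta(M)-\gamma(M)|$.

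**Proposition 4.3.** *Let $h\le(\log N)^{-12}$ and let $N$ be large. On $\mathcal A$,*
$$\mathcal W_1(\eta,\gamma)\le C\sqrt h+\frac{C(\log N)^4}{N\sqrt h}.$$

*Proof.* The probability measure $\tilde\eta=(Q\eta)\gamma$ is obtained from $\eta$ by replacing each atom $x$ with $\mathcal N(\rho x,1-\rho^2)$. So $\mathcal W_1(\eta,\tilde\eta)\le hR+\sqrt{2h}\le C\sqrt h$.

Since $Q\eta\ge1+U\ge0$,
$$\int|Q\eta-1|\,d\gamma=2\int(1-Q\eta)_+\,d\gamma\le2\int\min(1,|U|)\,d\gamma.$$
Where $N\sigma G(x)\ge(\log N)^3$, Lemma 4.2 gives $|U(x)|\le Ce^{x^2/4}e^{-c(\log N)^2}\le N^{-2}$. By (11), the remaining set has measure at most $C(\log N)^3/(N\sigma)$. Finally,
$$\mathcal W_1(\tilde\eta,\gamma)\le2R\int|Q\eta-1|\,d\gamma+\int_{|x|>2R}|x|\,d(\tilde\eta+\gamma),$$
and the last integral is at most $C/N$. □

## 5. The number of nonzero weights

**5.1. Strategy of proof.** By (7), it suffices to count the real zeros of $u$. To use Jensen's formula on short intervals, we need lower bounds on $|u|$ at many points. We express them through
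$$q(x)=\big(2\log_+(1/|u(x)|)\big)^{3/2}\in[0,\infty],$$
so that $q=k^3$ when $|u|=e^{-k^2/2}$.

A long gap in the tail of the sample forces $q$ to be small at some point. We then prove a minimum principle, which acts as an approximate concavity of $q$ and carries this bound to the centre. Other long gaps interfere with that principle. The constants in Lemmas 3.5 and 5.1 match, so such gaps are few, and the weight in the energy estimate can be made to vanish at each of them.

Fix $\varepsilon\in(0,1/200)$, with $D,T$ as in Lemma 3.5, and put $t=K^{1+15\varepsilon}$. Through Section 5.3 we assume
$$h\le N^{-\varepsilon},\qquad N\sigma\ge t(\log N)^2.\tag{13}$$
Then $cN^{\varepsilon/6}\le K\le N^{1/4}$. Set
$$\theta=\log(tK^{3-\varepsilon}),\qquad\kappa(x)=\frac{2\pi\lambda(x)}\theta,\qquad p=\lceil\log K\rceil,$$
$$B=K^{45\varepsilon},\qquad L=K^{1+61\varepsilon},\qquad\Lambda=K^{1+62\varepsilon}.$$
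Note that $c\log N\le\theta\le5\log K$. By (11), the interval $\{\lambda\ge1\}$ has length at most $2RK^3$. Within distance $\Lambda$ of any of its points, $\lambda$ varies by a factor $1+o(1)$.

**5.2. Long gaps in the sample.**

**Lemma 5.1** (A long gap keeps the residual large). *With probability $1-o(1)$, there is $b<0$ such that $0.9t\le\lambda(b)\le2t$ and $q(b)^{1/3}\le(1+3\varepsilon)\kappa(b)$.*

*Proof.* Let $\ell=\theta/((1+\varepsilon)t)$. The interval $\{x<0:t\le\lambda(x)\le(1+\varepsilon)t\}$ has length at least $cK^3/R$. It contains at least $cK^3t/(R\theta)$ disjoint intervals of length $\ell$. Each is empty with probability at least $(1-\theta/N)^N\ge e^{-\theta}/2$.

The expected number of empty ones is therefore at least $cK^\varepsilon/(R\theta)$, which tends to infinity. These events are pairwise negatively correlated, since $(1-s-s')^N\le(1-s)^N(1-s')^N$. By Chebyshev's inequality, with probability $1-o(1)$ one interval is empty. Let $a$ be its centre.

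Consider
$$g(x)=\frac{\cos^2(\pi x/\ell)}{1-4x^2/\ell^2}.$$
This function is integrable, has spectrum in $[-2\pi/\ell,2\pi/\ell]$, and satisfies $\|\hat g\|_1\le C$. It vanishes on $\ell(\mathbb Z+1/2)$, so $\int g=0$ by Poisson summation. It is nonnegative for $|x|\le\ell/2$ and nonpositive elsewhere. As $\mu$ has no mass in the gap,
$$\int g(x-a)G(x-a)\,\nu(dx)\le-m(a)\int gH,\qquad H(x)=G(x)m(x)\cosh(hax/\rho).$$
The function $H$ is even. Since $h|a|/\rho=o(1)$, it satisfies $(\log H)'\le-x/2$ for $x\ge0$. So $g\,(H-H(\ell/2))$ is nonnegative, and
$$\int gH=\int g\,\big(H-H(\ell/2)\big)\ge c\int_1^2|g|\ge c\ell^2.$$
Using (11), we obtain
$$\Big|\int g(x-a)G(x-a)\,\nu(dx)\Big|\ge c\ell^2/N\ge N^{-2}.\tag{14}$$

Let $k=(1+\varepsilon)2\pi/\ell$, so that $K\le k\le t$. Suppose that $|u|\le e^{-k^2/2}$ on $[a-\Lambda,a+\Lambda]$. Lemma 3.3 with $\psi=0$ gives
$$|u(a+i\omega)|e^{-\omega^2/2}\le Ce^{-(k-|\omega|)^2/2}\le Ce^{-ck^2}\qquad(|\omega|\le2\pi/\ell).$$
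By (8), this contradicts (14). Hence $q(b)\le k^3$ for some $b$ within $\Lambda$ of $a$. Finally, $k=(1+\varepsilon)^22\pi t/\theta\le(1+3\varepsilon)\kappa(b)$. □

Consider the frequencies $\Omega=(1+\varepsilon)^i$, $i\in\mathbb N$, that lie in $[2,2t]$. A *defect* is a deficient $\Omega$-block, for one of these frequencies, on which $\kappa\ge(1-7\varepsilon)\Omega$.

**Lemma 5.2** (Defects are few). *With probability $1-o(1)$, there are at most $K^{42\varepsilon}$ defects.*

*Proof.* On a block with $\kappa\ge(1-7\varepsilon)\Omega$, we have $\lambda\ell\ge(1-7\varepsilon)\theta$, where $\ell=2\pi/\Omega$. A union bound over sets of cells shows that the block is deficient with probability at most
$$2^{2TD+1}e^{-(1-\varepsilon)(1-7\varepsilon)\theta}\le Ce^{-\theta}K^{40\varepsilon}.$$
Such blocks lie in $\{\lambda\ge1\}$. There are at most $CRK^3t$ of them per frequency, and at most $C\log N$ frequencies. The expected number of defects is thus at most $CR(\log N)K^{41\varepsilon}$. Markov's inequality gives the result. □

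**5.3. A minimum principle.** The next statement is deterministic.

**Lemma 5.3.** *Let $d_1,\dots,d_J$ be the centres of the defects, and suppose $J\le K^{42\varepsilon}$. For an integer $j$ with $|j|\le B/2$, let*
$$\Psi(x)=jx+p\sum_{i=1}^J|x-d_i|.$$
*For $N$ large, no point $x_0$ satisfying*
$$K^{1-\varepsilon}\le q(x_0)^{1/3}\le\min\big(t,(1+4\varepsilon)\kappa(x_0)\big)\tag{15}$$
*minimizes $q-12\pi\Psi$ over $[x_0-\Lambda,x_0+\Lambda]$.*

*Proof.* Suppose that $x_0$ does, and put $k=q(x_0)^{1/3}$. Translate all objects, including the cells, so that $x_0=0$. Subtract a constant from $\Psi$ so that $\Psi(0)=0$. The function $\Psi$ is convex and $B$-Lipschitz. Our choice of parameters gives
$$B=o(\sqrt k),\qquad B\Lambda=o(k^2),\qquad K^\varepsilon B\le L/k\le k,\qquad hk^2\le1.\tag{16}$$
By (15) and (11), we also have $m\ge1/N$ on $[-\Lambda,\Lambda]$.

On that interval $q\ge k^3+12\pi\Psi$. A Taylor expansion, with error $O(\Psi^2/k^4)=o(1)$, gives $\log|u|\le-k^2/2-4\pi\Psi/k+1$. By Lemma 3.3,
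$$\log|u(x+iy)|\le-\frac{k^2}2+k|y|-\frac{4\pi}k\Psi(x)\Big(1-\frac{|y|}k\Big)+C\tag{17}$$
for $|x|\le\Lambda/2$ and $|y|\le k$.

Define the entire function
$$\chi(z)=\exp\Big(\frac{4\pi jz}k-\cosh\frac zL\Big)\prod_{i=1}^J\Big(2e^{-\pi|d_i|/k}\sinh\frac{\pi(z-d_i)}k\Big)^{4p}.$$
It is nonnegative on $\mathbb R$. In the strip $|y|\le k$ it has the majorant
$$\bar\chi(x)=16^B\exp\Big(\frac{4\pi}k\Psi(x)-\frac12\cosh\frac xL\Big).$$
By (16), $\bar\chi\le e^{o(k)}$ for $|x|\le\Lambda/2$. Since $\Lambda/L=K^\varepsilon$, we have $\bar\chi(x)\le e^{-k^2-|x|}$ for $|x|\ge\Lambda/2$. In particular, $\sup\bar\chi$ and $\int\bar\chi$ are at most $e^k$.

The function $f=\chi um$ has majorant $\bar f=Ce^{k^2/2}\bar\chi$ and is nonnegative on $S$. We derive incompatible bounds on $\int f$.

*Step 1: the upper bound.* The integrand of the double integral in Lemma 3.2 is even in $y$. For $0\le y\le k$, write $y=k/2+s$. We claim that $\operatorname{Re}\chi\ge0$ in the region
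$$|s|\le\sqrt k,\qquad\cosh(x/L)\le L/(2k).\tag{18}$$
Since $j$ is an integer, $e^{4\pi jz/k}$ has argument $4\pi js/k$ modulo $2\pi$. Next, for real $d$,
$$\sinh^4\big(\pi(z-d)/k\big)=\cosh^4\big(\pi(x-d+is)/k\big),$$
whose argument is at most $4\pi|s|/k$ in absolute value. Lastly, $|\operatorname{Im}\cosh(z/L)|\le1/2$ in (18). So $|\arg\chi|\le4\pi B/\sqrt k+1/2<\pi/2$, as claimed.

For $|x|\le\Lambda/2$, inequality (17) gives
$$|\chi|\,|u|^2e^{-2y^2}\le C\,16^B\exp\Big(-\frac{k^2}2-2s^2+\frac{8\pi\Psi(x)s}{k^2}-\frac12\cosh\frac xL\Big).$$
The term containing $\Psi$ is at most $|s|$. Outside (18), the right side is therefore at most $C16^Be^{-k^2/2-L/(4k)}$. For $|x|>\Lambda/2$ we use $|u|^2e^{-2y^2}\le C_0^2$. Lemma 3.2 and (16) now yield
$$\int f\le Ck\Lambda\,16^Be^{-k^2/2-L/(4k)}+Ce^{k-k^2}\le\exp\Big(-\frac{k^2}2-\frac L{5k}\Big).\tag{19}$$

*Step 2: the size of $f$.* By (17) and Cauchy's inequality on discs of radius $1/k$, we have $|u'|\le Cke^{-k^2/2}$ on $[-1,1]$. Since $|u(0)|=e^{-k^2/2}$, it follows that $|u|\ge e^{-k^2/2}/2$ on $[-c/k,c/k]$.

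This interval contains a point $x_1$ at distance at least $c/(2k(J+1))$ from every $d_i$. There,
$$\chi(x_1)=e^{4\pi\Psi(x_1)/k-\cosh(x_1/L)}\prod_i\big(1-e^{-2\pi|x_1-d_i|/k}\big)^{4p}\ge e^{-CB\log N}.$$
So the supremum of $|f|$ on $\mathbb R$ satisfies
$$\|f\|_\infty\ge\exp\big(-k^2/2-CB\log N\big)\ge e^{-k^2}.\tag{20}$$
As $|f|\le e^{k^2}$ in the strip, the three lines theorem gives
$$|f(x+iy)|\le\|f\|_\infty e^{2k|y|}\qquad(|y|\le k).\tag{21}$$
Hence $|f'|\le Ck\|f\|_\infty$ on $\mathbb R$, and $\int|f|\ge c\|f\|_\infty/k$.

*Step 3: the lower bound.* Choose one of our frequencies with $k+4\le\Omega\le(1+2\varepsilon)k$. By (15), on $[-\Lambda,\Lambda]$,
$$\kappa\ge\frac{(1-o(1))\,\Omega}{(1+2\varepsilon)(1+4\varepsilon)}\ge(1-7\varepsilon)\Omega.$$
So every deficient $\Omega$-block that meets $[-\Lambda/2,\Lambda/2]$ is a defect. Let $Z$ be the union of these blocks and of $\{|x|>\Lambda/2\}$.

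Each of these blocks has length at most $C/k$, and $f$ vanishes to order at least $4p$ at its centre. Apply the Schwarz lemma on the concentric disc whose diameter is $e$ times that length. With (21), this gives $|f|\le Ce^{-4p}\|f\|_\infty$ on the block. Therefore
$$\int_Z|f|\le CJK^{-4}\frac{\|f\|_\infty}k+Ce^{-k^2},\qquad e^{-k(\Omega-2)}\int\bar f\le Ce^{-k^2/2-k}.$$
By (16) and (20), both quantities are $o(\|f\|_\infty/k)$. Lemma 3.5 gives
$$\int f\ge c\|f\|_\infty/k\ge\exp\big(-k^2/2-CB\log N\big).$$
Since $L/k\ge K^\varepsilon B$, this contradicts (19). □

**5.4. End of the proof of Theorem 1.1.** We show that, with probability $1-o(1)$, at most $N^{16\varepsilon}h^{-2/3}$ weights are nonzero. This suffices, since $\varepsilon$ is arbitrary and there are only $N$ weights.

If $h>N^{-\varepsilon}$, the claim follows from Lemma 3.1 on $\mathcal A$. If $N\sigma<t(\log N)^2$, then $N<K^{4+15\varepsilon}(\log N)^2$. This implies $N\le N^{16\varepsilon}K^4\le N^{16\varepsilon}h^{-2/3}$, and the claim is trivial. We may thus assume (13). We work on $\mathcal A$ and on the events of Lemmas 5.1 and 5.2.

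*Step 1: a tangent line.* The function $\Gamma=((1+3\varepsilon)\kappa)^3$ is proportional to $e^{-3\sigma^2x^2/2}$. The point $b$ of Lemma 5.1 satisfies $q(b)\le\Gamma(b)$, and $\Gamma(b)$ is of order $(t/\theta)^3$. By (11) and (13), $1\le\sigma|b|\le R$. Define the tangent to $\Gamma$ at $b$, and a point to the left of $b$, by
$$\tau(x)=\Gamma(b)\big(1+3\sigma^2|b|(x-b)\big),\qquad a=b-\frac1{\sigma^2|b|}.$$
Then $\tau(a)=-2\Gamma(b)$, and $\lambda\ge e^{-3/2}\lambda(b)\ge t/5$ on $[a,0]$. In particular, Lemma 4.2 gives
$$q^{1/3}\ge K^{1-\varepsilon}\quad\text{on }[a,0].\tag{22}$$

On $[a,0]$ we have $\tau\le(1+3R^2)\Gamma(b)=o(t^3)$. We also have $\tau\le\Gamma$ there. For $x\le-1/\sigma$ this holds by convexity of $\Gamma$. On $[-1/\sigma,0]$ it holds because (13) gives $\Gamma\ge c(\log N)^6\Gamma(b)$.

The slope satisfies $0\le\tau'\le CRK^{-3}(t/\theta)^3=o(B)$. Let $j$ be an integer nearest to $\tau'/(12\pi)$, take $\Psi$ as in Lemma 5.3, and set
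$$P(x)=\Gamma(b)+12\pi\big(\Psi(x)-\Psi(b)\big).$$
On $[a,0]$,
$$|P-\tau|\le C(1+pJ)RK^3\le K^{3+43\varepsilon}=o(\Gamma(b)).$$
Since $\Gamma\ge c\Gamma(b)$ on that interval and $\Lambda\tau'=o(\Gamma(b))$, we obtain
$$P\le\min\big(t,(1+4\varepsilon)\kappa\big)^3\ \text{ on }[a,0],\qquad P<0\ \text{ on }[a,a+\Lambda],\qquad q(b)\le P(b).\tag{23}$$

*Step 2: propagation to the centre.* Suppose that $q>t^3$ on some interval $[v-\Lambda,v]\subset[b,0]$. By (23), $q-P$ is positive on $[a,a+\Lambda]$ and on $[v-\Lambda,v]$, and it is nonpositive at $b$. Its minimum over $[a,v]$ is therefore attained at some $x_0\in(a+\Lambda,v-\Lambda)$ with $q(x_0)\le P(x_0)$. By (22) and (23), this point satisfies (15), which contradicts Lemma 5.3.

So every interval of length $\Lambda$ in $[b,0]$ contains a point where $|u|\ge e^{-t^2/2}$.

*Step 3: counting.* Apply Jensen's formula on the disc of radius $2\Lambda$ around such a point. By (8), and since $t\le\Lambda$, the interval contains at most $C\Lambda^2$ zeros of $u$. Covering $[b,0]$ by $CRK^3/\Lambda$ such intervals gives at most $CR\Lambda K^3$ zeros.

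The points of $S$ to the left of $b$ lie in $\{\lambda\le2t\}$. By (11), that set contains at most $CtK^3$ points in expectation. So it contains at most $\Lambda K^3$ points with probability $1-o(1)$.

The positive half-line is treated by symmetry. Altogether, with probability $1-o(1)$,
$$\#\{n:w_n>0\}\le CR\Lambda K^3\le K^{4+63\varepsilon}\le N^{16\varepsilon}h^{-2/3}.\qquad\square$$

## 6. The best possible rate

*Proof of Theorem 1.2, upper bound.* We always have $\sum_nw_n^2\le1$ and $\mathcal W_1(\eta,\gamma)\le R_0$. So $\mathcal R_N(h)\le C\log N$, which is enough if $h>(\log N)^{-12}$ or $N^2h\le1$.

In the remaining range, use Section 4.2 and Proposition 4.3 on $\mathcal A$. By the Cauchy–Schwarz inequality, $\mathcal A^c$ contributes $O(N^{-3/2}\log N)$ to (1). Thus
$$\mathcal R_N(h)\le C(\log N)^8\Big(h^{2/3}+\frac1N+\frac1{N^2h}\Big).$$
The middle term is absorbed, since $1/N\le h+1/(N^2h)$. □

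*Proof of Theorem 1.2, lower bound.* If $h\ge N^{-6/5}$, then $r_N(h)\le2h^{2/3}$, and the bound follows from (1) and Theorem 1.1.

If $h<N^{-6/5}$, then $r_N(h)\le2\min(1,1/(N^2h))$. We show that $\eta$ puts too little mass in the tail. Define $s$, the point $x_*>0$, and the 1-Lipschitz function $M$ by
$$s=\frac{\min(1,1/(N\sigma))}{(\log N)^2},\qquad G(x_*)=s,\qquad M(x)=\min\big(1,(x-x_*)_+\big).$$
As $x_*\le R$, integration over $[x_*,x_*+1/R]$ gives
$$\gamma(M)\ge cs/\log N\ge cN^{-2/5}(\log N)^{-3}.$$
On $\mathcal A$, the second bound in (12) gives $w_n\le C/(N\log N)$ whenever $X_n\ge x_*$. Hence
$$\mathbb E\,\eta(M)\le\frac{C\gamma(M)}{\log N}+N^{-3}\le\frac{\gamma(M)}2.$$
By (1), $\mathcal R_N(h)\ge\gamma(M)^2/4\ge c(\log N)^{-6}r_N(h)$.

The assertions about the optimal bandwidth follow, because the two terms of $r_N(h)$ are both equal to $N^{-4/5}$ at $h=N^{-6/5}$. □

**Remark 6.1** (Analytic conditional means). The lower bound also holds for the class of [RXZ, Section 1.3], in which $M_\phi(x)=\int f(\sqrt{1-h}\,x+\sqrt h\,y)\,\gamma(dy)$ with $\|f\|_{L^2(\gamma)}\le1$. The first term of (1) does not depend on $M_\phi$. For $h<N^{-6/5}$, take $f=M$ as above. Then $\gamma(M_\phi)=\gamma(M)$ and $|M_\phi(x)-M(x)|\le h|x|+\sqrt h$. The bias therefore changes by $O(\sqrt h)=o(\gamma(M))$.
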